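# On Reward-Independent Splitting of Opportunity Costs in Decentralized Markov Decision Processes with Temporal Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Opportunistic solvers for Decentralized Markov Decision Processes (DEC-MDPs) with temporal constraints pass rewards backward through a precedence graph, splitting the opportunity cost of each method among the methods that enable it. Several splitting heuristics have been proposed. We ask how accurate the best possible split is. We study splits whose coefficients do not depend on the rewards, on missions with deterministic timing, where splitting is the only source of error. For $n$ methods, we prove that the optimal worst-case distortion of the opportunity costs is $2^{(1+o(1))\sqrt n}$, whereas that of each existing heuristic is at least $2^{\Omega(n)}$. The upper bound holds on every acyclic graph, for a split that never overestimates and is found with polynomially many real-arithmetic operations. The lower bound holds on a square grid, even if overestimation is allowed. For a fixed number $k$ of agents, the optimal worst-case distortion without overestimation is $n^{k-1+o(1)}$.

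**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence; G.2.2 [Discrete Mathematics]: Graph Theory

**General Terms:** Algorithms, Theory

**Keywords:** DEC-MDP, Opportunity Cost, Starvation, Random Walks, Triangle Removal

## 1. INTRODUCTION

An agent in a team needs to know how much reward depends on its work. Since optimal planning for DEC-MDPs is intractable in general [2], scalable solvers estimate this quantity, called the opportunity cost. The OC-DEC-MDP algorithm of Beynier and Mouaddib [3, 4] and the Value Function Propagation (VFP) algorithm of Marecki and Tambe [12] do so by sending values from each method to its direct enablers.

Marecki and Tambe observed that the outcome depends on how a value is split among several enablers. Giving all of it to each of them causes *overestimation*, and giving all of it to one causes *starvation* of the others. They proposed a normalized heuristic that avoids both problems in a single split. However, a reward is split many times on its way through a mission plan, and a positive share can become negligible. This raises a question that, to our knowledge, has not been asked: *if the splits of the whole plan are designed together, how much starvation remains unavoidable?*

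We answer it for splits that do not depend on the rewards, on missions with deterministic timing. Every heuristic of [12] belongs to this class on such missions. Every plan with $n$ methods has a split that does not overestimate and gives each method at least a fraction $2^{-(1+o(1))\sqrt n}$ of every reward that depends on it. The leading constant in the exponent is optimal. Allowing overestimation improves the overall accuracy by at most a factor of $n$.

The result can also be stated without reference to planning. *Every acyclic digraph on $n$ vertices admits transition probabilities under which the random walk from any vertex visits any given reachable vertex with probability at least $2^{-(1+o(1))\sqrt n}$, and the square grid shows that this is best possible.*

Section 4 proves the lower bound, which is short. Sections 5 and 6 prove the upper bound, our main contribution. Section 7 compares these bounds with the existing heuristics.

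## 2. MOTIVATING EXAMPLE

Suppose that $k$ specialized crews must work through $m$ floors of a damaged building. Each crew takes the floors in order and may enter a floor only after the previous crew has left it. Method $(i,j)$ is the work of crew $i$ on floor $j$. It is directly enabled by $(i-1,j)$ and $(i,j-1)$, when these exist. We call this plan the $k\times m$ *grid*.

A reward earned at $(i,j)$ should be credited exactly once to every $(i',j')$ with $i'\le i$ and $j'\le j$. Let $k=m=21$. If each enabler receives the full value, the first method counts the last reward $\binom{40}{20}>10^{11}$ times. If values are halved, the last crew sees on its first floor only $2^{-20}$ of the reward that it earns on its last floor. Favoring a crew's own earlier work helps that crew, but hides its rewards from the crews ahead of it.

We will see that no choice of coefficients resolves this conflict, and that no plan of the same size is essentially worse.

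## 3. MODEL DESCRIPTION

In the model of [12], a mission has $n$ methods, each with a duration distribution, time windows and a reward $r_v\ge0$. The precedence graph is acyclic, and the methods of each agent form a path in it. A method succeeds only if it runs inside a window and starts after all its direct enablers have succeeded.

We orient the graph in the direction in which values travel: there is an *arc* $(v,u)$ when $u$ directly enables $v$. We write $s\leadsto u$ if there is a path from $s$ to $u$, allowing $s=u$. Logarithms are to base 2.

**Rigid missions.** Call a mission *rigid* if every method takes exactly one time unit and has a single window of length one, and the windows are disjoint and respect the precedence order. Every acyclic graph carries a rigid mission. The true opportunity cost of $u$ is the reward that is lost if $u$ is not executed:
$$V^*_u=\sum_{s\leadsto u}r_s .$$

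**Splits.** VFP passes part of a method's opportunity cost function to each direct enabler, discounted by the probability that the other enablers have finished. In a rigid mission there is one feasible starting time, at which this probability is 1. Each function therefore reduces to a number, and the propagation becomes
$$V_u=r_u+\sum_{(v,u)}w_{vu}V_v. \tag{1}$$

We call the vector $w\ge0$ a *split*. It may depend on the entire mission except for the rewards. This covers every rule in which the amount sent by $v$ depends on the rewards only through $V_v$ and scales with the unit of reward. A split is *conservative* if $\sum_u w_{vu}\le1$ for all $v$. This is the requirement in [12] that the parts should not add up to more than the whole.

On rigid missions, the heuristics of [12] are as follows:

- $H_{(1,1)}$, the rule of OC-DEC-MDP, sets every coefficient to 1.
- $H_{(1,0)}$ gives coefficient 1 to one arc out of each method and 0 to the others.
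- $H_{(1/2,1/2)}$ and the normalized $\widehat H_{(1,1)}$ both give the *equal split*, which divides $V_v$ evenly.

**Distortion.** The *share* $K(s,u)$ is the sum, over all paths from $s$ to $u$, of the product of the coefficients along the path. In particular $K(s,s)=1$. Equation (1) gives $V_u=\sum_sK(s,u)r_s$. We define the *distortion*
$$\delta(w)=\frac{\max_{s\leadsto u}K(s,u)}{\min_{s\leadsto u}K(s,u)} .$$
It is the least ratio $\beta/\alpha$ such that $\alpha V^*_u\le V_u\le\beta V^*_u$ for all methods and all rewards.

A conservative split defines a random walk, which stops with any unassigned probability. The share $K(s,u)$ is then the probability that the walk from $s$ visits $u$, so $1/\delta(w)$ is the smallest share.

## 4. LIMITS OF SPLITTING TECHNIQUES

### 4.1 Splits That Overestimate

One might hope to cure starvation by tolerating some overestimation. A rescaling in the manner of Doob's $h$-transform shows that little can be gained.

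**Theorem 1.** *For every split $w$ there is a conservative split $\tilde w$ on the same graph with $\delta(\tilde w)\le n\,\delta(w)$.*

**Proof.** Let $\varphi(v)=\sum_uK(v,u)$. Then $1\le\varphi(v)\le n\max K$, and
$$\varphi(v)=1+\sum_{(v,u)}w_{vu}\varphi(u).$$
Hence $\tilde w_{vu}=w_{vu}\varphi(u)/\varphi(v)$ is conservative. The factors telescope along paths, so for $s\leadsto u$ the new share is $K(s,u)\varphi(u)/\varphi(s)\ge 1/(n\,\delta(w))$. ∎

### 4.2 Conservative Splits

We now quantify the conflict from Section 2.

**Theorem 2.** *Fix a conservative split of the $k\times m$ grid, where $k,m\ge2$. Let $\sigma$ be the smallest share $K(s,u)$ in which $s$ and $u$ are the last and first methods of a row or of a column. Then*
$$\sigma^{1/(k-1)}+\sigma^{1/(m-1)}\le1. \tag{2}$$
*Consequently, for every $n\ge4$ there is a plan with $n$ methods on which every conservative split has distortion at least $2^{\lfloor\sqrt n\rfloor-1}$, and every split has distortion at least $2^{\lfloor\sqrt n\rfloor-1}/n$.*

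**Proof.** For $i,j\ge2$, let $x_{ij}$ and $y_{ij}$ be the coefficients from $(i,j)$ to $(i,j-1)$ and to $(i-1,j)$. The two ends of a row or column are joined by a single path, so
$$\prod_{j\ge2}x_{ij}\ge\sigma\qquad\text{and}\qquad\prod_{i\ge2}y_{ij}\ge\sigma.$$
Thus the geometric mean of all the $x_{ij}$ is at least $\sigma^{1/(m-1)}$, and that of the $y_{ij}$ is at least $\sigma^{1/(k-1)}$. The two arithmetic means add up to at most 1, which gives (2).

Taking $k=m=\lfloor\sqrt n\rfloor$ gives $\sigma\le2^{1-m}$. Append the remaining $n-m^2$ methods to the end of the last agent's chain, which changes no share inside the grid. Theorem 1 extends the bound to all splits. ∎

## 5. BALANCE-AND-BYPASS SPLITTING (BBS)

We now construct a matching split for any graph with at least one arc. BBS maintains positive coefficients that sum to 1 at every method with an outgoing arc. It improves them by two kinds of steps, using the parameters
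$$c=n^{1/6},\qquad \xi=n^{-4}.$$

### 5.1 Routes and the Potential

Give arc $a$ the *length* $\ell_a=\log(1/w_a)$. For each pair $s\leadsto u$ with $s\ne u$, the *route* from $s$ to $u$ is a shortest path. We break ties by numbering the arcs and minimizing the sum of $2^{i}$ over the numbers $i$ on the path. Routes are then unique, and every subpath of a route with at least one arc is a route. If $P$ is the route from $s$ to $u$, then
$$K(s,u)\ge2^{-\ell(P)} .$$

Two routes *fork* at $v$ if they leave $v$ by different arcs. The following observation is standard for consistent shortest paths [7].

**Lemma 1.** *Two routes fork at no more than one method.*

**Proof.** Suppose they fork at two methods. By acyclicity they visit these in the same order. Their subpaths between the two methods are then distinct routes with the same ends, which is impossible. ∎

We want every route to be short. Following the exponential-potential technique for packing problems [13], define
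$$\Psi(w)=\sum_P2^{\ell(P)/c},\qquad \mu(P)=2^{\ell(P)/c}/\Psi(w),$$
where $P$ ranges over the fewer than $n^2$ routes. A *random route* is drawn from $\mu$. Let $p_a$ be the probability that it uses arc $a$, and let $p_v$ be the sum of $p_a$ over the arcs out of $v$.

### 5.2 Balancing Step

This step applies when some arc $a$ out of a method $v$ satisfies
$$p_a>p_vw_a+\xi .$$
With $\beta=\xi/2$, we multiply $w_a$ by $1+\beta$ and then divide all coefficients at $v$ by $1+\beta w_a$.

Let $w'$ and $\ell'$ be the new coefficients and lengths. For a random old route $P$, put $X=2^{\ell'(P)-\ell(P)}$. Then
$$\begin{aligned}\mathbb E X&=1-p_v+(1+\beta w_a)\Big(p_v-\frac{\beta p_a}{1+\beta}\Big)\\&\le1+\beta(p_vw_a-p_a)+\beta^2\le1-\xi^2/4.\end{aligned}$$
Recomputing the routes can only lower the potential. Hence, by Jensen's inequality,
$$\Psi(w')\le\Psi(w)\,\mathbb E[X^{1/c}]\le(1-\xi^2/4)^{1/c}\,\Psi(w). \tag{3}$$

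### 5.3 Bypass Step

Given two routes $Q$ and $R$, we define a split $w^{Q,R}$. At each method left by $Q$ or $R$, divide all coefficients by $n$. Distribute the freed amount $1-1/n$ equally among the one or two arcs by which $Q$ and $R$ leave that method. Other methods are unchanged.

This makes $Q$ and $R$ almost free to travel on, and does little harm to any other route.

**Lemma 2.** *Under $w^{Q,R}$, each of $Q$ and $R$ has length at most 3. For every old route $P$, the total length of any set of arcs of $P$ grows by at most $2\log n$.*

**Proof.** Every arc of $Q$ has new coefficient at least $1-1/n$, except at a fork with $R$, where it has at least half of that. There is at most one such fork, and $(1-1/n)^{n-1}\ge1/e$. So $Q$ has length at most $1+\log e<3$, and the same holds for $R$.

Now let $P$ leave $v$ by the arc $a$. If $P$ forks at $v$ from neither $Q$ nor $R$, the new coefficient is $w_a$ or $w_a/n+1-1/n$, so it has not decreased. By Lemma 1 there are at most two remaining arcs of $P$, and each grows in length by at most $\log n$. ∎

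The bypass step replaces $w$ by $w^{Q,R}$. It applies when
$$\Psi(w^{Q,R})\le2^{-1/c}\,\Psi(w). \tag{4}$$

### 5.4 The Algorithm

BBS begins with the equal split and performs balancing and bypass steps, in any order, until neither applies.

Initially every route has length at most $n\log n$, so $c\log\Psi\le3n\log n$. This quantity is never negative, and by (3) and (4) each step lowers it by at least $\xi^2/4$. Hence there are at most $12n^9\log n$ steps. Each requires $O(n^4)$ all-pairs shortest path computations. We count real arithmetic, including logarithms and exponentials, at unit cost.

Note also that every route satisfies, at all times,
$$\ell(P)\le c\log\Psi\le3n\log n. \tag{5}$$

## 6. BOUNDING THE DISTORTION

Fix the split returned by BBS, and assume that $n$ is sufficiently large. All asymptotic estimates are uniform over graphs with $n$ methods. Sums over $v$ range over methods with an outgoing arc, for which $p_v>0$.

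The argument has three stages. We first bound the route lengths by an entropy, which can be large only if routes fork often. We then show that three routes rarely fork pairwise, because two of them would offer a bypass to the third. Finally, a shortage of such triples forces the statistics of a grid: at most about half of all pairs fork, and almost all the entropy comes from two-way choices.

### 6.1 From Length to Entropy

For an arc $a$ out of $v$, let $\theta_a=p_a/p_v$. Define
$$M=\sum_{a:\,p_a>0}p_a\log(1/\theta_a).$$

**Lemma 3.**

(i) *Every arc $a$ out of $v$ satisfies $p_v-p_a\le p_v\ell_a+n^{-3}$.*

(ii) *Every route has length at most $M+2c\log n+1$.*

**Proof.** No balancing step applies, so $p_b\le p_vw_b+\xi$ for every arc $b$ out of $v$. Summing over $b\ne a$ and using $1-w_a\le\ell_a$ gives (i).

If $p_a\ge2\xi$, then $w_a\ge\theta_a(1-\xi/p_a)$. Since $-\log(1-x)\le2x$ on $[0,1/2]$, we obtain
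$$p_a\ell_a\le p_a\log(1/\theta_a)+2\xi.$$
If $0<p_a<2\xi$, then $a$ lies on a route, and (5) gives $p_a\ell_a\le6\xi n\log n$. Summing over at most $n^2$ arcs yields $\mathbb E\,\ell(P)\le M+1$.

The definition of $\mu$ gives $c\log\Psi=\mathbb E\,\ell(P)+cH(\mu)$, where the entropy $H(\mu)$ is at most $2\log n$. Now (ii) follows from the first inequality in (5). ∎

### 6.2 The Fork Graph

Put $\tau=n^{-1/3}$, and call $v$ *quiet* if $p_v\le\tau$. The *fork graph* has the routes as its vertices, with $P\sim Q$ when $P$ and $Q$ fork at a quiet method. For independent random routes $P,Q,R$, let
$$\rho=\Pr[P\sim Q],\qquad T=\Pr[P\sim Q,\ Q\sim R,\ P\sim R].$$
Write $\deg P=\mu\{R:R\sim P\}$.

Two random routes fork at $v$ with probability $p_v^2g_v$, where $g_v=1-\sum_{a\text{ out of }v}\theta_a^2$. By Lemma 1 these events are disjoint, so
$$\sum_vp_v^2g_v\le1,\qquad\sum_{v\text{ quiet}}p_v^2g_v=\rho. \tag{6}$$

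**Lemma 4.** *$T=O(n^{-1/6}\log n)$ and $\rho\le\frac12+T$.*

**Proof.** Order the methods so that every arc points forward. For a triangle $(P,Q,R)$ of the fork graph, let $x$, $y$ and $z$ be the forks of $\{P,Q\}$, $\{Q,R\}$ and $\{P,R\}$ respectively. Call the triangle *sorted* if $x\le y\le z$. Every triangle can be sorted by permuting its routes, so $T$ is at most 6 times the probability of a sorted triangle.

Call a sorted triangle *short* if the subpath $P[x,z]$ has length less than $c$, and *long* otherwise.

*Short triangles.* Fix $P\sim Q$, and hence $x$. Let $z_1,\dots,z_j$ be, in order, the quiet methods that $P$ leaves at or after $x$ and at distance less than $c$ from $x$. Let $a_i$ be the arc of $P$ out of $z_i$. The route $R$ must fork from $P$ at some $z_i$. The arcs $a_1,\dots,a_{j-1}$ have total length less than $c$, so by Lemma 3(i) this has probability
$$\sum_{i\le j}(p_{z_i}-p_{a_i})\le\tau c+n^{-2}+\tau=O(n^{-1/6}).$$

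*Long triangles.* Fix $Q$ and $R$. Let $\pi$ be the probability that a random $P$ makes $(P,Q,R)$ a long sorted triangle. In such a $P$ we can replace $P[x,z]$ by $Q[x,y]$ followed by $R[y,z]$. By Lemma 2, the resulting path has length at most $\ell(P)-c+2\log n+6$ under $w^{Q,R}$. Every other route grows by at most $2\log n$. Since no bypass step applies,
$$2^{-1/c}<\frac{\Psi(w^{Q,R})}{\Psi(w)}\le2^{(2\log n+6)/c}\,(1-\pi/2).$$
Using $1-\pi/2\le2^{-\pi/2}$, we get $\pi\le(4\log n+14)/c$. This proves the bound on $T$.

The bound on $\rho$ is Goodman's argument [9]. The common neighbors of $P$ and $Q$ have measure at least $\deg P+\deg Q-1$. Summing over adjacent pairs with weights $\mu(P)\mu(Q)$ gives
$$T\ge2\,\mathbb E[(\deg P)^2]-\rho\ge\rho(2\rho-1).$$
If $\rho\ge1/2$, the right-hand side is at least $\rho-1/2$. ∎

### 6.3 Methods with Many Enablers

A method with many enablers can have entropy of order $\log n$. We show in two steps that such methods contribute little.

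For real $d\ge2$, call an arc $a$ *$d$-thin* if it leaves a quiet method and $\theta_a\le1/d$. Let $q(d)$ be the sum of $p_a$ over all $d$-thin arcs.

**Lemma 5.** *$q(d)\le\sqrt n\,(4T+8/d)^{1/6}$.*

**Proof.** Let $L_v$ be the set of routes that leave $v$ by a $d$-thin arc. Put
$$q_v=\mu(L_v),\qquad S=\sum_vq_v^2,\qquad f(P)=\sum_{v:\,P\in L_v}q_v,$$
so that $\mathbb Ef=S$. If $P\in L_v$, a random route forks from $P$ at $v$ with probability at least $p_v/2$. By Lemma 1,
$$f(P)\le\sum_{v:\,P\in L_v}p_v\le2\deg P\le2. \tag{7}$$
Averaging (7) over $P$ gives $\sum_vq_vp_v\le2$.

Let $Y_v(R)=\mu\{P\in L_v:P\sim R\}$. By (7),
$$\sum_vq_v\,\mathbb EY_v=\mathbb E[f(P)\deg P]\ge\tfrac12\mathbb E[f^2]\ge\tfrac12S^2 .$$

Next, $\mathbb E[Y_v^2]$ is the probability that $P,Q\in L_v$ and both are adjacent to $R$. If $P$ and $Q$ leave $v$ by different arcs, the three routes form a triangle, and $v$ is determined by $P$ and $Q$. They leave $v$ by the same $d$-thin arc with probability at most $q_vp_v/d$. Hence
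$$\sum_v\mathbb E[Y_v^2]\le T+2/d.$$

The Cauchy–Schwarz inequality now gives $S^4/4\le S(T+2/d)$, that is, $S^3\le4T+8/d$. Finally, $q(d)=\sum_vq_v\le\sqrt{nS}$. ∎

To exclude three-way choices we use the *triangle removal lemma* of Ruzsa and Szemerédi [14] (see also [8]). It states that for every $\varepsilon>0$ there is an $\eta>0$ such that any graph with $N$ vertices and at most $\eta N^3$ triangles can be made triangle-free by deleting at most $\varepsilon N^2$ edges.

**Lemma 6.** *Fix $D\ge2$. Let $B$ be the set of quiet methods that have at least three outgoing arcs with $\theta_a>1/D$. Then $\sum_{v\in B}p_v=o(\sqrt n)$.*

**Proof.** Fix $\varepsilon>0$ and the corresponding $\eta$. By Lemma 4, $T\le\eta$ for large $n$.

Replace each vertex $P$ of the fork graph by $\lceil N\mu(P)\rceil$ copies, and each edge by a complete bipartite graph. As $N\to\infty$, the new graph has $(1+o(1))N$ vertices and $(T/6+o(1))N^3$ triangles. For large $N$ we can therefore destroy all its triangles by deleting at most $\frac76\varepsilon N^2$ edges.

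Let $F$ be the set of ordered pairs $P\sim Q$ for which at least a third of the edges between their copies were deleted. Then
$$\Pr[(P,Q)\in F]\le7\varepsilon.$$
Every triangle of the fork graph contains a pair in $F$, since otherwise a random copy of it would survive with positive probability.

For $v\in B$, choose three arcs out of $v$ with $\theta_a>1/D$. Draw three independent routes from $\mu$, each conditioned on using a different one of these arcs. They always form a triangle, so one of the three pairs lies in $F$ with probability at least $1/3$. Thus the pairs of $F$ that fork at $v$ have measure at least $p_v^2/(3D^2)$.

By Lemma 1 these sets of pairs are disjoint for different $v$. Hence $\sum_{v\in B}p_v^2\le21D^2\varepsilon$, and so $\sum_{v\in B}p_v\le D\sqrt{21\varepsilon n}$. As $\varepsilon$ was arbitrary, the lemma follows. ∎

### 6.4 The Main Bound

We can now match Theorem 2.

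**Theorem 3.** *On every acyclic graph with $n$ methods, BBS returns a conservative split with*
$$\delta(w)\le2^{(1+o(1))\sqrt n}.$$
*If every method has at most two direct enablers, then $\log\delta(w)\le\sqrt n+O(n^{1/3}\log n)$.*

**Proof.** The quantity $\log\delta(w)$ is at most the length of the longest route, so by Lemma 3(ii) it suffices to bound $M$. Fix $D\ge2$. We divide the arcs with $p_a>0$ into five classes, assigning each arc to the first class that applies.

*(a) Arcs with $\theta_a<n^{-3}$.* Each contributes at most $\theta_a\log(1/\theta_a)\le3n^{-3}\log n$. The total is at most 1.

*(b) Arcs out of methods that are not quiet.* For $n^{-3}\le\theta\le1$ we have $\log(1/\theta)\le6(1-\theta)\log n$, as one checks separately for $\theta<1/2$ and $\theta\ge1/2$. By (6), the total is at most
$$6\log n\sum_{v:\,p_v>\tau}p_vg_v\le\frac{6\log n}{\tau}=6n^{1/3}\log n .$$

*(c) $D$-thin arcs.* By Lemma 5, the total is at most
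$$q(D)\log D+\int_{\log D}^{3\log n}q(2^x)\,dx=\sqrt n\cdot O\big(T^{1/6}\log n+D^{-1/6}\log D\big),$$
with an absolute implied constant. By Lemma 4, $T^{1/6}\log n\to0$.

*(d) Arcs out of $B$.* These have $\theta_a>1/D$. By Lemma 6, the total is at most $\log D\sum_{v\in B}p_v=o(\sqrt n)$.

*(e) All other arcs.* These leave a quiet method $v\notin B$ and have $\theta_a>1/D$. There are at most two of them at $v$. Let their values of $\theta$ be $x>0$ and $y$, with $y=0$ if there is only one, and put $z=x+y$.

The binary entropy function satisfies $h(\alpha)\le2\sqrt{\alpha(1-\alpha)}$ on $[0,1]$ (see [11]). Since $g_v\ge2xy$,
$$x\log\frac1x+y\log\frac1y=z\,h\Big(\frac xz\Big)+z\log\frac1z\le\sqrt{2g_v}+2(1-z).$$
Here $p_v(1-z)$ is the sum of $p_a$ over the $D$-thin arcs out of $v$. By Cauchy–Schwarz, (6) and Lemma 4, the total is at most
$$\sum_{v\text{ quiet}}p_v\sqrt{2g_v}+2q(D)\le\sqrt{2n\rho}+2q(D)\le\sqrt{n(1+2T)}+2q(D).$$

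Adding the five classes gives
$$M/\sqrt n\le1+O(D^{-1/6}\log D)+o(1)$$
for every fixed $D$. Letting $D$ grow proves the first claim.

If every method has at most two direct enablers, apply the estimate of (e), with $z=1$, to all arcs out of quiet methods. Together with (a) and (b) this gives
$$M\le\sqrt{n(1+2T)}+O(n^{1/3}\log n)=\sqrt n+O(n^{1/3}\log n).\qquad∎$$

### 6.5 Small Teams

The extremal grid uses about $\sqrt n$ agents. For a team of fixed size, each additional agent costs a factor of roughly $n$.

**Theorem 4.** *Every plan with $n$ methods and $k\le n$ agents has a conservative split with distortion at most $(en)^{k-1}$. Conversely, if $k\ge2$ and $m=\lfloor n/k\rfloor\ge3$, there is such a plan on which every conservative split has distortion at least*
$$\left(\frac{m-1}{(k-1)\ln m}\right)^{k-1}.$$

**Proof.** At each method, give coefficient $1-(k-1)/n$ to the arc to the same agent's previous method. For each other agent, give coefficient $1/n$ to the arc to the latest direct enabler owned by that agent, if there is one. All other arcs receive 0.

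An arc with coefficient 0 can be replaced by a positive arc followed by steps down one agent's chain. So if $s\leadsto u$, there is a path of positive arcs from $s$ to $u$. Choose one with the fewest changes of agent. It never returns to an agent that it has left, since that agent's chain could be used instead. It therefore makes $j\le k-1$ changes. Since $1/n\le1-(k-1)/n$,
$$K(s,u)\ge n^{-j}\Big(1-\frac{k-1}n\Big)^{n-1-j}\ge n^{-(k-1)}\Big(1-\frac{k-1}n\Big)^{n-k}\ge(en)^{-(k-1)} .$$

For the converse, use the $k\times m$ grid, padded as in Theorem 2. We may assume $\sigma>0$. With $y=\sigma^{1/(k-1)}$, inequality (2) gives
$$y\le1-y^{(k-1)/(m-1)}\le\frac{k-1}{m-1}\ln\frac1y .$$
Either $y<1/m$ or $\ln(1/y)\le\ln m$. In both cases $y\le(k-1)(\ln m)/(m-1)$. ∎

## 7. ANALYTICAL EVALUATION

We report no experiments. Part 1 computes the distortion of the existing heuristics, and Part 2 shows that a small share can lead to a poor policy.

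**Part 1:** We consider two grids and the *two-agent mesh*, which has $m\ge2$ layers of two methods, each enabled by both methods of the preceding layer. Counting paths gives the following distortions.

| Plan | $n$ | $H_{(1,1)}$ | $H_{(1,0)}$ | Equal split |
|---|---|---|---|---|
| $2\times m$ grid | $2m$ | $m$ | $\infty$ | $2^{m-1}$ |
| Two-agent mesh | $2m$ | $2^{m-2}$ | $\infty$ | $2$ |
| $m\times m$ grid | $m^2$ | $\binom{2m-2}{m-1}$ | $\infty$ | $2^{m-1}$ |

For the last entry, the share across coordinate differences $i\le j$ is at least $\binom{i+j}{i}2^{-i-j}\ge2^{-j}$, and the last row attains $2^{1-m}$.

Thus every heuristic has distortion at least $2^{n/2-2}$ on some plan with two agents, where Theorem 4 achieves $en$. On the square grid, by contrast, the equal split is exactly optimal among conservative splits.

**Part 2:** Take the $m\times m$ grid. For each method $z$ in its first row or column, add a method $z'$ that enables $z$ and a method $z''$ that enables $z'$, each with its own agent. Then $n=m^2+4m-2$.

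Fix any conservative split chosen from this graph alone. By Theorem 2, some row or column has last method $s$ and first method $z$ with $K(s,z')\le K(s,z)\le2^{1-m}$. Set $r_s=1$ and $r_{z'}=\gamma=2^{2-m}$, and let all other rewards be 0.

Keep every method rigid except $z'$ and $z''$. Give $z'$ unit duration and two unit windows, one before all the grid windows and one after them. Let $z''$ start at time 0. It finishes before the early window with probability $1/2$, and between the two windows otherwise.

VFP values the early start of $z'$ at no more than $(\gamma+2^{1-m})/2=3\gamma/4$, and the late start at $\gamma$. The policy read from these values therefore waits. Then $z$ is not enabled in time, and the team earns $\gamma$, although starting early earns more than $1/2$ in expectation. This policy obtains at most a fraction $2^{3-m}=2^{-\sqrt n+O(1)}$ of the optimal reward.

## 8. CONCLUSIONS

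We have determined how accurately a reward-independent split can represent opportunity costs on rigid missions. The optimal worst-case distortion is $2^{(1+o(1))\sqrt n}$, with or without overestimation. For conservative splits and a fixed number $k$ of agents it is $n^{k-1+o(1)}$.

Our upper bounds concern the splitting error only. They do not control the other approximations that VFP makes under uncertain durations, or the value of its final policy. The running time of BBS has high degree, and our estimate of the general $o(1)$ term decays very slowly because of the removal lemma. Our lower bounds concern Equation (1), with one value per method and coefficients that ignore the rewards. They can be avoided outside this class, for example by propagating one value per agent, in the spirit of chain decompositions of the transitive closure [10]. For large teams, then, accuracy requires changing the propagation scheme itself.

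The closest earlier work is that of Marecki and Tambe [12], who identified overestimation and starvation and analyzed a single split. We know of no earlier distortion bound for all plans that is subexponential in $n$.

Several of our tools come from network design. Counting the forks of consistent shortest paths is due to Coppersmith and Elkin [7]. A sorted triangle with distinct forks is a 3-bridge in the sense of Bodwin, Hoppenworth and Trabelsi [6], who relate bridge-free path systems to reachability preservers. Bodwin [5] applied Ruzsa–Szemerédi bounds to distance preservers. These works bound the number of edges needed to serve a given set of pairs, whereas we bound the smallest visiting probability over all pairs. Finally, Bernstein, Bodwin and Wein [1] prove a lower bound exponential in $\sqrt n$ for a different reweighting problem on acyclic graphs, which concerns the aspect ratio needed to preserve approximate shortest paths.
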